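# Learning Tree CP-nets from Swaps: a Proof by Counting Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chevaleyre, Koriche, Lang, Mengin and Zanuttini present as their main result that binary, possibly incomplete, tree CP-nets are PAC-learnable from swap examples. The known proofs fit preference tables to the sample and then search for an acyclic way of combining them. This note gives a proof that needs neither step. The learner keeps one counter per attribute and, whenever a swap is misclassified, adds one to the counter of the swapped attribute. A single inequality bounds both the running time and the number of examples, and the latter bound is optimal up to a constant factor. The same argument covers bounded indegree and online learning.

## 1 Introduction

A waiter is trying to understand the tastes of a regular guest. She has taken red wine over white with meat and blue cheese, and white over red with fish and goat cheese. Her choice of wine could therefore depend on the dish or on the cheese. Other meals show that, for a fixed dish, her choice of cheese depends on the wine. If the waiter wants an explanation that is not circular, he must now tie the wine to the dish, although nothing in his observations about wine tells him so.

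This is the difficulty in learning a conditional preference network, or *CP-net* [5]. An observation that changes a single attribute, called a *swap*, concerns a single preference table, but acyclicity ties the tables together. Chevaleyre, Koriche, Lang, Mengin and Zanuttini [7] study several learning problems of this kind. The statement they single out as the main result, their Proposition 7, is that binary tree CP-nets, complete or not, are PAC-learnable from swaps. The learner must run in polynomial time and must itself return a tree CP-net.

Two approaches are known. That of Chevaleyre [6], as reported in [7], reduces the choice of parents to finding a spanning tree in a directed graph. The sample size then follows from a bound on the Vapnik-Chervonenkis (VC) dimension and a general theorem on consistent learners. Dimopoulos, Michael and Athienitou [8] grow the network greedily, each time looking for a new attribute whose examples can be explained by parents already placed. Their method learns complete acyclic CP-nets of bounded indegree from a class of examples that includes swaps (see also [1]). Specialized to swaps, it is the simplest earlier proof that I know. Both approaches have three parts: a procedure that fits a table to the sample, a procedure that assembles fitted tables without creating a cycle, and a bound on the capacity of the hypothesis class.

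The proof below replaces these parts by one invariant. Hypotheses are described by vectors $\boldsymbol c$ of counters, in such a way that every vector describes a tree CP-net. The learner only counts its mistakes on each attribute. It never fits a table, compares candidate parents, or searches a graph. The target determines a vector $\boldsymbol c^*$ such that $\boldsymbol c\le\boldsymbol c^*$ at all times, so the counters stay in a small box. The sum of the sides of this box bounds the running time, and their product bounds the number of possible outputs.

Several ideas are borrowed. Moving to the next candidate after an error is Gold's identification by enumeration [11]. Raising a coordinate that is known to be too small, and so never passing a solution, is a familiar scheme in combinatorial algorithms. It appears in Jurdziński's progress measures [12] and in general form in Garg's lattice-linear predicates [10]. The final union bound is the Occam argument of Blumer et al. [4]. Allen, Siler and Goldsmith [2] use a different encoding of tree CP-nets for local search. What I believe to be new is the use of one mistake counter both to select an attribute's table and to fix its place in the order of attributes.

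Sections 2 and 3 recall the definitions. Section 4 proves the theorem, using no outside result. Section 5 draws further consequences, and Section 6 lists some questions.

## 2 CP-nets and Swaps

Let $X_1,\dots,X_n$ be attributes with values in $\{0,1\}$. An *outcome* is a vector in $\{0,1\}^n$. A *swap on $X_i$* is an ordered pair $(\boldsymbol x,\boldsymbol y)$ of outcomes that differ on $X_i$ and nowhere else.

**Definition 1.** A *table* for $X_i$ consists of a set of other attributes, its *parents*, and, for each assignment of values to the parents, at most one of the two *rules* $0\succ1$ and $1\succ0$. The table *sanctions* a swap $(\boldsymbol x,\boldsymbol y)$ on $X_i$ if it has the rule $x_i\succ y_i$ for the parent values found in $\boldsymbol x$. The *empty table* has no parent and no rule.

**Definition 2.** A *CP-net* $N$ gives one table to each attribute. Its graph has an edge to each attribute from each of its parents. Its preference relation $\succ_N$ is the transitive closure of the set of sanctioned swaps. It is a *tree CP-net* if the graph is acyclic and no attribute has more than one parent.

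Rules may be missing, so these are the possibly incomplete CP-nets of [7]. It makes no difference whether trees are required to be connected. One root can be made the parent of all other roots, with their entries repeated under both of its values, and this leaves $\succ_N$ unchanged.

The following fact is standard.

**Proposition 1.** *Let $N$ be acyclic and let $(\boldsymbol x,\boldsymbol y)$ be a swap on $X_i$. Then $\boldsymbol x\succ_N\boldsymbol y$ if and only if the table of $X_i$ sanctions $(\boldsymbol x,\boldsymbol y)$.*

*Proof.* The "if" part holds by definition. Conversely, take a sequence of sanctioned swaps from $\boldsymbol x$ to $\boldsymbol y$. By acyclicity, some attribute $Z$ changes along the sequence while none of its parents does. Every change of $Z$ uses the rule for the parent values in $\boldsymbol x$, and so goes in the same direction. Hence $Z$ changes exactly once. It follows that $Z=X_i$ and that this rule sanctions $(\boldsymbol x,\boldsymbol y)$. ∎

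The same argument shows that no such sequence returns to its starting point, so $\succ_N$ is a strict order when $N$ is acyclic.

## 3 The Learning Problem

Fix an unknown tree CP-net $N$, the *target*, and an unknown distribution $\mathcal D$ on swaps. An *example* is a swap $(\boldsymbol x,\boldsymbol y)$ drawn from $\mathcal D$, labeled positive if $\boldsymbol x\succ_N\boldsymbol y$ and negative otherwise. Since $N$ may be incomplete, a swap and its reverse may both be negative. A CP-net *misclassifies* a swap if it labels it differently from $N$. Its *error* is the probability of this event under $\mathcal D$.

**Definition 3** ([14, 7]). Tree CP-nets are *PAC-learnable from swaps* if some polynomial-time algorithm has the following property. For every target, every $\mathcal D$ and all $\epsilon,\delta\in(0,1)$, given a number of independent examples polynomial in $n$, $1/\epsilon$ and $1/\delta$, it returns with probability at least $1-\delta$ a tree CP-net of error at most $\epsilon$.

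## 4 Passive Learning of Tree CP-nets

### 4.1 One counter per attribute

An attribute has $3$ tables without a parent and $9$ for each choice of a single parent, making $L=9n-6$ in all. List these tables for $X_i$ in any fixed order, and repeat the list periodically:
$$T_i(0),\ T_i(1),\ T_i(2),\ \dots$$
Any $L$ consecutive terms then contain every such table.

**Definition 4.** For a vector $\boldsymbol c=(c_1,\dots,c_n)$ of nonnegative integers, the CP-net $N_{\boldsymbol c}$ gives $X_i$ the table $T_i(c_i)$ if every parent $X_j$ of this table satisfies $c_j<c_i$. Otherwise it gives $X_i$ the empty table.

Counters increase strictly along the edges of $N_{\boldsymbol c}$, so $N_{\boldsymbol c}$ is always a tree CP-net.

*Example 1.* Let $n=2$, so that $L=12$. Suppose that $T_1(5)$ has parent $X_2$ and $T_2(3)$ has parent $X_1$. The vectors $(5,3)$ and $(5,15)$ both point to these two tables. The first keeps only the edge $X_2\to X_1$, and the second only the edge $X_1\to X_2$. Repeating the lists thus lets an attribute come back to a table with a later place in the order.

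The learner is the following.

> Start from $\boldsymbol c=(0,\dots,0)$. While $N_{\boldsymbol c}$ misclassifies some example of the sample, pick one and add $1$ to the counter of its swapped attribute. Return $N_{\boldsymbol c}$.

### 4.2 The proof

**Proposition 2.** *If the examples are labeled by a tree CP-net $N$, then no counter ever reaches $nL$.*

*Proof.* Let $d_i\le n-1$ be the number of proper ancestors of $X_i$ in $N$. Choose $c_i^*$ with $d_iL\le c_i^*<(d_i+1)L$ such that $T_i(c_i^*)$ is the table of $X_i$ in $N$. Then $c_i^*<nL$, and $c_j^*<c_i^*$ whenever $X_j$ is a parent of $X_i$ in $N$.

It suffices to show that $\boldsymbol c\le\boldsymbol c^*$, coordinate by coordinate, throughout the run. This holds at the start. Suppose that it holds at some moment, and that $c_i=c_i^*$. Every parent $X_j$ of $T_i(c_i)$ then satisfies
$$c_j\le c_j^*<c_i^*=c_i .$$
So $X_i$ has the same table in $N_{\boldsymbol c}$ as in $N$. By Proposition 1, no swap on $X_i$ is misclassified, and the next increment cannot be made to $c_i$. ∎

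**Proposition 3 (the main result of [7]).** *Binary, possibly incomplete, tree CP-nets are PAC-learnable from swaps. The learner above makes at most $9n^3$ passes through the sample, and it succeeds with any number of examples*
$$m\ \ge\ \frac1\epsilon\left(n\ln(9n^2)+\ln\frac1\delta\right).$$

*Proof.* By Proposition 2, $\boldsymbol c$ stays in the box $\{0,\dots,9n^2-1\}^n$. The learner therefore stops after fewer than $9n^3$ increments, with a tree CP-net that classifies the whole sample correctly. By Proposition 1, a pass costs one table lookup per example, so the running time is polynomial.

A fixed CP-net of error greater than $\epsilon$ classifies $m$ independent examples correctly with probability at most $(1-\epsilon)^m\le e^{-\epsilon m}$. Summing over the box, the output has error greater than $\epsilon$ with probability at most $(9n^2)^ne^{-\epsilon m}\le\delta$. ∎

## 5 Further Consequences

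The proof of the theorem is complete. This section shows that the argument applies more widely and that it loses nothing in the order of the sample size.

### 5.1 Online learning and equivalence queries

Proposition 2 makes no assumption on where the misclassified swaps come from. The learner can therefore work online, predicting with $N_{\boldsymbol c}$ and raising a counter after each mistake. It can also use *equivalence queries* [3] over swaps, in which it proposes a CP-net and receives a misclassified swap if there is one.

**Corollary 1.** *On any sequence of swaps labeled by a tree CP-net, the online learner makes fewer than $9n^3$ mistakes. Its hypotheses are tree CP-nets, and it stores $O(n\log(n+1))$ bits between trials. It identifies $\succ_N$ exactly with at most $9n^3$ equivalence queries over swaps.*

*Proof.* The state consists of $n$ counters below $9n^2$, whose sum is the number of mistakes. When no swap is misclassified, $N_{\boldsymbol c}$ and $N$ sanction the same swaps by Proposition 1, and so induce the same relation. ∎

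This does not conflict with the negative results of Koriche and Zanuttini [13] on equivalence queries. Those concern general acyclic CP-nets, or trees with counterexamples that need not be swaps.

### 5.2 Bounded indegree and complete CP-nets

Call a CP-net *complete* if each table has a rule for every assignment to its parents. For complete CP-nets, the next statement is the swap case of the result of [8].

**Corollary 2.** *For fixed $k$, binary acyclic CP-nets of indegree at most $k$ are PAC-learnable from swaps, with hypotheses in the same class. The same holds for the complete ones.*

*Proof.* List the tables with at most $k$ parents; there are $L\le n^k3^{2^k}$ of them. The proof of Proposition 2 applies unchanged. As in Proposition 3, the learner makes fewer than $n^2L$ increments, and $\epsilon^{-1}(n\ln(nL)+\ln(1/\delta))$ examples suffice. For complete CP-nets, list only complete tables, and replace the empty table in Definition 4 by the parentless table $1\succ0$. ∎

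### 5.3 Optimality of the sample size

The VC-dimension of a class is the largest size of a set of instances on which the class realizes every labeling. Ehrenfeucht et al. [9] show that, for a class of VC-dimension $d\ge2$, and for $\epsilon\le1/8$ and $\delta\le1/100$, every PAC learner needs $\Omega((d+\ln(1/\delta))/\epsilon)$ examples. Bounds on $d$ for CP-nets are studied in [1, 7, 13]. The usual construction for functions of a single variable is enough here.

**Proposition 4.** *For $n\ge4$, $\epsilon\le1/8$ and $\delta\le1/100$, the sample size in Proposition 3 is optimal up to a constant factor.*

*Proof.* Let $b=\lfloor\log_2(n/2)\rfloor$. Reserve $2^b\le n/2$ attributes $R_S$, indexed by the subsets $S$ of $\{1,\dots,b\}$, and give them empty tables. For each other attribute $X$ and each $t\in\{1,\dots,b\}$, let $e_{X,t}$ be the swap that changes $X$ from $1$ to $0$, with $R_S=1$ exactly when $t\in S$, and with all remaining attributes equal to $0$.

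Given any labeling of these swaps, let $S(X)$ be the set of $t$ for which $e_{X,t}$ is positive. Give $X$ the parent $R_{S(X)}$, with the rule $1\succ0$ when the parent is $1$ and the rule $0\succ1$ otherwise. By Proposition 1, this tree CP-net realizes the labeling. Hence $d\ge bn/2$, and the bound of [9] applies. ∎

## 6 Conclusion and Open Questions

Tree CP-nets can be learned from swaps by counting mistakes, one attribute at a time. Acyclicity holds by construction, and the bounds on time, examples and mistakes all come from the inequality $\boldsymbol c\le\boldsymbol c^*$. The price is in running time: on a stored sample, the spanning-tree and greedy methods can be implemented with fewer operations.

Two questions remain. The box in Proposition 3 has $2^{O(n\log n)}$ elements, so a majority vote over the hypotheses not yet refuted makes only $O(n\log n)$ mistakes. Can an equally simple counter rule approach this bound while always holding a tree CP-net? Also, a misclassified swap identifies the attribute to blame, whereas a general pair of outcomes does not. It would be interesting to know for which wider classes of examples one can still find a counter that is safe to raise.
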